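# Contextual Online Learning for Content Aggregation with Unknown Smoothness and Reactive Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content aggregator (CA) serves each user with content from its own sources or from another CA, and learns from the feedback. Tekin and van der Schaar gave a distributed algorithm for this problem with regret $\tilde O(MC_{\max}T^{(2\gamma+d)/(3\gamma+d)})$. They assume that the CAs know the Hölder exponent $\gamma$ of the preferences, and that recommendations have no effect on who arrives later. We remove the first assumption and replace the second by a lag: arrivals may depend in any way on events that are at least $T^\delta$ slots old. For every $\delta\in[0,1]$, we determine exactly which regret exponents can be attained simultaneously over $\gamma\in(0,1]$. In particular, one algorithm can attain the minimax exponent $(\gamma+d)/(2\gamma+d)$ on a whole range $[\gamma_1,\gamma_2]$ if and only if

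$$\delta\ \ge\ \max\left\{\frac{d}{2\gamma_1+d},\ \frac{2\gamma_2}{2\gamma_2+d}\right\}.$$

## I. Introduction

News, music and video services draw on many producers, and no single service has direct access to all of them. A CA can widen its catalogue by requesting content from other CAs. It must then learn which content suits which user, where a user is described by a context vector in $[0,1]^d$. Learning is feasible because users with close contexts have close preferences.

Tekin and van der Schaar [1] formalized this problem and proposed the algorithm DISCOM. For $M$ CAs with at most $C_{\max}$ contents each, their main theorem bounds the regret of each CA over $T$ users by

$$\tilde O\left(MC_{\max}\,T^{\frac{2\gamma+d}{3\gamma+d}}\right). \tag{1}$$

DISCOM is tuned with the exponent $\gamma$, which measures how fast preferences vary with the context. The model also takes future arrivals to be independent of past matchings, and [1] motivates this by long subscriptions.

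A new service rarely knows $\gamma$. Moreover, a subscription only delays the reaction of the audience, since users eventually leave or bring in friends. We therefore let $\gamma$ be unknown and let arrivals react with a lag of $D\ge T^\delta$ slots. The model of [1] is the case $D=T$, and $D=1$ allows arbitrary reactions.

Our algorithm has an exploration budget $T^b$, where $b\in[2/3,1]$. Put

$$r=\frac d\gamma,\qquad \alpha=\frac1{r+2},\qquad \kappa=\max\left\{\frac b{r+1},\ \min\left\{\frac\delta r,\ \frac{b+\delta}{r+3}\right\}\right\},$$

$$\theta(\gamma,b,\delta)=\max\{b,\ 1-\alpha,\ 1-\kappa\}. \tag{2}$$

Here $1-\alpha=(\gamma+d)/(2\gamma+d)$ is the best possible exponent when $\gamma$ is known. We prove that the regret is $\tilde O(MC_{\max}T^{\theta(\gamma,b,\delta)})$ for all $\gamma\in(0,1]$ at once. In the model of [1], the choice $b=2/3$ gives the exponent $1-\alpha$, which is smaller than that of (1). The same exponent persists under reactive arrivals down to an explicit critical lag. We also prove that (2) is exact: for every algorithm there is a $b$ such that its exponent is at least (2) for all $\gamma$.

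Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and its regret bound. Section V gives the matching lower bound, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Related work on distributed content matching

The exponent in (1) comes from separate phases for training other CAs, exploring and exploiting. The same design is used for general cooperative contextual bandits in [2], which asks for lower bounds and whether decentralization changes the time order of the regret. Our upper bound is distributed and our lower bound allows full centralization. So the exponent is the same in both cases, for every lag.

### B. Related work on multi-armed bandits

For a single learner who knows $\gamma$, the exponent $1-\alpha$ is classical [3]–[5]. For unknown $\gamma$ and i.i.d. contexts, [6] and [7] adapt under a self-similarity condition, which we do not assume. The impossibility theorem of [7] concerns the faster rates available under a margin condition, so it does not conflict with our results.

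The closest general guarantee is that of Marinov and Zimmert [8], who build on [9]. For a short list of nested policy classes and any $c>0$, they obtain regret $\tilde O(\max\{c,\ln|\Pi|/c\}\sqrt{KT})$ against each class $\Pi$, with $K$ arms and adaptive contexts. For piecewise constant policies this gives the exponent $\max\{b,1-b/(r+1)\}$, which is (2) at $\delta=0$. Our exponent is strictly smaller whenever $b<1-\alpha$ and $\delta>b\max\{r,2\}/(r+1)$.

The lower bound of [8] for adaptive contexts constrains algorithms that compete with a fixed arm even when rewards vary with the context. Ours needs only that the regret is small when the scores really are constant. Trade-offs of the same shape as the case $\delta=0$ occur for a continuum of arms [10], [11], and we follow [11] in describing the attainable exponent functions. Separations between oblivious and adaptive adversaries are known for nonstationary bandits [8], [12], [13]. We know of no earlier result on how the cost of unknown smoothness depends on the reaction lag.

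**Table I. Comparison with earlier regret bounds.**

| | Uses $\gamma$ | Arrivals | Exponent of $T$ |
|---|---|---|---|
| DISCOM [1] | Yes | Do not react | $1-1/(r+3)$ |
| Single learner [3], [4] | Yes | I.i.d. | $1-1/(r+2)$ |
| Model selection [8] | No | Any | $\theta(\gamma,b,0)$ |
| This work | No | Lag $T^\delta$ | $\theta(\gamma,b,\delta)$, tight for each $\delta$ |

Several of our tools have earlier sources:

- The index rule is a variant of UCB [14], and exploring in inverse proportion to a gap goes back to [15].
- Random checks followed by restarts are used in [16], [17].
- A quadratic statistic that detects a wrong model before the right one can be learned is used in [18] for i.i.d. contexts.
- Our lower bound places each context so that the feedback looks like a fair coin, in the spirit of Horstein's feedback code [19].

## III. Problem Formulation

CA $j\in\{1,\dots,M\}$ owns a nonempty set $\mathcal C_j$ of at most $C_{\max}$ contents. The CAs know $C_{\max}$ but not each other's sets. In each slot $t=1,\dots,T$, one user arrives at each CA. The CA sees the user's context and either shows one of its own contents or requests one from another CA. It pays a known cost in $[0,1]$, determined by its own content or by the CA it called.

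### A. User and content characteristics

Given everything that happened before, a user with context $x$ likes content $c$ with an unknown probability $\pi_c(x)$, called the relevance score. Users respond independently. The feedback is $1$ for a like and $0$ otherwise.

**Assumption 1.** There are $L>0$ and $\gamma\in(0,1]$, unknown to the CAs, such that $|\pi_c(x)-\pi_c(x')|\le L\|x-x'\|^\gamma$ for all $c$ and all $x,x'\in[0,1]^d$.

An exponent $\gamma>1$ forces the scores to be constant. Theorem 1 covers that case separately.

**Assumption 2.** There is a known $D\in\{1,\dots,T\}$ such that the contexts of slot $t$ are a function of an independent random seed and of all events, at all CAs, in slots $1,\dots,t-D$.

This function is arbitrary. It may depend on the relevance scores and on the algorithm.

### B. Requests and the complete information benchmark

A DISCOM request carries the context, and the CAs also exchange counters. In our algorithm a request carries a number in $\{1,\dots,C_{\max}\}$. Each CA $j$ privately fixes a map from these numbers onto $\mathcal C_j$ and returns the corresponding content.

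Fix a CA $i$. It has

$$K=|\mathcal C_i|+(M-1)C_{\max}\le MC_{\max}$$

*options*, namely its own contents and the numbered requests. Option $a$ has score $\pi_a$, cost $h_a$ and net reward $\mu_a=\pi_a-h_a$. Every content is reachable, so $\mu^*(x)=\max_a\mu_a(x)$ is the benchmark of [1].

### C. The regret

Let $x_t$ and $y_t$ be the context and feedback of the $t$th user of CA $i$. The regret is

$$R_i(T)=\mathrm E\sum_{t=1}^T\big[\mu^*(x_t)-(y_t-\text{cost paid in slot }t)\big].$$

It is measured on the users who actually arrive. When $D=T$ it is the regret of [1].

## IV. A Content Matching Algorithm with Random Probes

We call the algorithm PROCOM, for *PRObing COntent Matching*. It learns on a coarse partition of the contexts, and refines the partition when random probes show that it is too coarse. Set

$$\Lambda=5\ln T,\qquad n=\lceil T^{1/3}\rceil,\qquad J=\lceil\log_2T\rceil .$$

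Let $\mathcal P_k$ be the partition of $[0,1]^d$ into $2^k$ cells obtained by $k$ rounds of halving, cycling through the coordinates. Divide the slots $1,\dots,T$ into consecutive *periods* of $D$ slots, the last possibly shorter. By Assumption 2, the contexts of a period are fixed before it begins.

PROCOM runs in stages $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0=\lceil(2b-1)\log_2T\rceil$. Each stage starts with empty records. Stage $\ell$ uses the accuracy $\epsilon=\epsilon_\ell=\sqrt{2^\ell/T}$.

**Labels.** Each slot receives an independent, uniformly random label. The labels are *learn* and all pairs $(\Delta,k)$ with

$$\Delta\in\{1,\tfrac12,\tfrac14,\dots\},\qquad \Delta\ge K\epsilon,\qquad \ell<k\le J.$$

There are at most $(J+1)^2\le\Lambda^2$ labels.

**Indices.** Let $s_{t,a}$ count the earlier learning slots of the stage in which option $a$ was shown in the cell of $\mathcal P_\ell$ containing $x_t$. Let $\hat\pi_{t,a}$ be their mean feedback. Empty means are $0$. Define

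$$U_t=\max_a\left\{\hat\pi_{t,a}-h_a+\frac{\Lambda}{\epsilon(s_{t,a}+1)}\right\},\qquad z_{t,a}=U_t-\hat\pi_{t,a}+h_a .$$

The *leader* is the first maximizer in a fixed order. Thus

$$z_{t,a}\ge\frac{\Lambda}{\epsilon(s_{t,a}+1)},\quad\text{with equality for the leader.} \tag{3}$$

**Groups.** Take the slots of the stage that share a label $(\Delta,k)$, a period and a cell of $\mathcal P_k$. Split them, in order of arrival, into *groups* of $n$ slots, the last possibly shorter. The label has at most

$$G_k=2^{k+1}T/D+T/n$$

groups. When a group opens, it independently draws a *target*. Each option is drawn with probability $q=\epsilon/\Delta$, and with probability $1-Kq$ there is no target. A slot $t$ of the group is a *probe* if the group has a target $a$ and $z_{t,a}\le\Delta$.

**Tests.** Two tests follow a probe of option $a$ with label $(\Delta,k)$.

*Mean test.* Let $\tilde y_t$ be the mean feedback of the $s'$ earlier probes of the stage with the same label, option and cell of $\mathcal P_k$. Raise an alarm if

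$$|\tilde y_t-\hat\pi_{t,a}|>\sqrt{\Lambda/(s'+1)}+2\sqrt{\epsilon\Delta}. \tag{4}$$

*Correlation test.* Each label keeps a sum $Z$, initially $0$. If the group has earlier probes, let $\bar y_t$ be their mean feedback and add $(y_t-\hat\pi_{t,a})(\bar y_t-\hat\pi_{t,a})$ to $Z$. Raise an alarm if

$$Z>8KT\epsilon^2+2\beta\Lambda,\qquad\text{where }\beta=12n+\sqrt{qKG_k}. \tag{5}$$

> **Fig. 1. One slot of PROCOM for CA $i$, with inputs $T,D,b$.**
>
> 1. Observe $x_t$, compute the leader and the $z_{t,a}$, and draw a label.
> 2. If the label is *learn*, show the leader and update its count and mean.
> 3. Otherwise add the slot to its group. If it is a probe, show the target and run both tests. If not, show the leader and discard the feedback.
> 4. After an alarm, begin stage $\ell+1$ in the next slot.

The mean test pools feedback across periods, but it needs many probes in one cell. The correlation test can work with few probes per cell. It compares feedback only within a period, where the arrivals cannot react to it.

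**Theorem 1.** *Let Assumptions 1 and 2 hold with $T\ge2$ and $D\ge T^\delta$, where $\delta\in[0,1]$. If the CAs run PROCOM with $b\in[2/3,1]$, then every CA $i$ satisfies*

$$R_i(T)\le C\,\bar L^2K\,T^{\theta(\gamma,b,\delta)}\ln^5T,$$

*where $\bar L=\max\{1,2L\sqrt d\}$ and $C$ is an absolute constant. If the scores are constant, then $R_i(T)\le CKT^b\ln^5T$.*

*Proof.* See Appendix B. ∎

An informal count explains the three terms of $\kappa$. Deviations of size $\Delta$ can vary freely over about $S=\Delta^{-r}$ cells, and the budget pays for $T^b/\Delta$ probes. Learning every cell takes $S/\Delta^2$ probes, which gives $b/(r+1)$. Otherwise cells must be revisited within a period, which needs $D\ge S$ and gives $\delta/r$. The $(T^b/\Delta)(D/S)$ resulting pairs must then reveal a covariance of size $\Delta^2$, which gives $(b+\delta)/(r+3)$.

**Corollary 1.** *PROCOM has regret $\tilde O(MC_{\max}T^{(\gamma+d)/(2\gamma+d)})$ in each of these cases:*

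1. *$b=1-\alpha$ and the lag is arbitrary.*
2. *$2/3\le b\le1-\alpha$ and $\delta\ge\max\{1-2\alpha,\ 1+\alpha-b\}$.*

*In the model of [1], the single choice $b=2/3$, $D=T$ satisfies case 2 for every $\gamma\in(0,1]$.*

*Proof.* See Appendix C. ∎

**Example 1.** Let $d=1$ and $b=2/3$. For $\gamma=1$ the exponent is $2/3$ at every lag. For $\gamma=1/2$ it is $7/9$ up to $\delta=4/9$, and then falls linearly until it reaches $3/4$ at $\delta=7/12$. The exponents in (1), with known $\gamma$ and no reaction, are $3/4$ and $4/5$ respectively.

**Remark 1 (Keeping records at the owner).** The same process can be run without numbered requests. Each called CA receives the context, label, group and feedback, and keeps the records of its own options. It reports its largest index after each update. For a group, CA $i$ draws only the owner of the target. The owner draws the option, checks $z_{t,a}\le\Delta$ from $U_t+h_a$, and returns the increment of $Z$ and the outcome of (4). This takes a constant number of scalars per slot.

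## V. Regret That No Algorithm Can Avoid

Fix $d$, $L>0$ and $\delta\in[0,1]$, and put $D=\lceil T^\delta\rceil$. Fix a network with zero costs and at least two contents. In this section an algorithm may use any protocol, may share all information among the CAs, and may depend on $T$, $D$ and $L$. Its *exponent function* is

$$\vartheta(\gamma)=\limsup_{T\to\infty}\frac{\ln\sup R_i(T)}{\ln T},\qquad\gamma\in(0,1],$$

where the supremum is over all scores and arrivals satisfying Assumptions 1 and 2.

**Theorem 2.** *For any algorithm, the number $b=\inf_\gamma\vartheta(\gamma)$ lies in $[\frac{d+1}{d+2},1]$, and*

$$\vartheta(\gamma)\ge\theta(\gamma,b,\delta)\quad\text{for all }\gamma\in(0,1].$$

*Proof.* See Appendix D. ∎

Since $(d+1)/(d+2)\ge2/3$, PROCOM can be run with this $b$. Hence, for every algorithm, some instance of PROCOM has an exponent function that is nowhere larger. The two theorems also locate the lag at which ignorance of $\gamma$ stops affecting the exponent.

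**Corollary 2.** *Let $0<\gamma_1<\gamma_2\le1$. An algorithm with $\vartheta(\gamma)=(\gamma+d)/(2\gamma+d)$ throughout $[\gamma_1,\gamma_2]$ exists if and only if*

$$\delta\ge\max\left\{\frac d{2\gamma_1+d},\ \frac{2\gamma_2}{2\gamma_2+d}\right\}.$$

*Proof.* See Appendix C. ∎

In terms of the optimal partitions for known $\gamma$, the lag must reach both the number of cells for the roughest class and the number of users per cell for the smoothest class.

## VI. Conclusion

We lowered the regret exponent of [1] to its minimax value without using $\gamma$, and determined how the attainable exponents change when users react to past recommendations. The bounds match in the exponent of $T$ for every lag. We have not shown that the factors in $K$, $L$ and $\ln T$ are optimal. PROCOM also needs a valid lower bound on the lag, and we leave open what can be achieved when both the lag and the smoothness are unknown.

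## Appendix A. A Bound on Sums over Periods

This is a standard inequality of Bernstein–Freedman type.

**Lemma 1.** *Let $\mathcal S_1\subset\mathcal S_2\subset\cdots$ be finitely many σ-fields. For each $j$, let $(X_v)_{v\in\mathcal V_j}$ be a finite $\mathcal S_{j+1}$-measurable family with an $\mathcal S_j$-measurable index set. Suppose that the family is independent given $\mathcal S_j$, and that $|X_v|\le\beta$ for a constant $\beta$. For $v\in\mathcal V_j$ write $\mathrm E_v=\mathrm E[\,\cdot\mid\mathcal S_j]$. With probability at least $1-e^{-\Lambda}$,*

$$\sum_v(X_v-\mathrm E_vX_v)\le\beta^{-1}\sum_v\mathrm E_vX_v^2+\beta\Lambda .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable $\exp((X_v-\mathrm E_vX_v)/\beta-\mathrm E_vX_v^2/\beta^2)$ has conditional mean at most $1$. By conditional independence and the tower rule, the product of all these variables has mean at most $1$. Apply Markov's inequality. ∎

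## Appendix B. Proof of Theorem 1

### A. Definitions and notation

The letter $C$ denotes absolute constants. We may assume $K\le T$, because $R_i(T)\le2T$. A cell of $\mathcal P_k$ has diameter at most $2\sqrt d\,2^{-k/d}$. So each score varies on it by at most

$$\omega_k:=\bar L\,2^{-k/r}.$$

This is our only use of Assumption 1.

Fix a stage $\ell$. Condition on the arrival seed and on everything before the stage begins. Let $\tau$ be the last slot of the stage. We work in the run in which CA $i$ ignores alarms and stays in this stage until $T$. That run agrees with the true one through slot $\tau$. All sums over slots start at the beginning of the stage.

Let $e_{t,a}=\pi_a(x_t)-\hat\pi_{t,a}$. Call a pair $(t,a)$ *$\Delta$-eligible* if $z_{t,a}\le\Delta$, and *$\Delta$-bad* if in addition $|e_{t,a}|>\Delta/2$. For a label $(\Delta,k)$, use the slots up to $t$ with that label to define:

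- $N_t$, the number of $\Delta$-bad pairs;
- $Y_t$, the number of these pairs that were probed;
- $Q_t$, the sum of the squared errors $e^2$ over the $\Delta$-eligible pairs, omitting the earliest such pair for each group and option;
- $Z_t$, the value of $Z$ after slot $t$.

At most $KG_k$ pairs are omitted, so

$$N_t\le KG_k+4Q_t/\Delta^2. \tag{6}$$

### B. Bounding false alarms, undetected errors and the regret of a stage

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-C/T$ on which the following hold for all labels and all $t$.*

*(a) Each mean $\hat\pi_{t,a}$ or $\tilde y_t$, formed from $s$ feedbacks on option $a$ in a cell $p$, lies within $\sqrt{\Lambda/(s+1)}$ of the interval $[\inf_p\pi_a,\sup_p\pi_a]$.*

*(b) $Y_t\ge qN_t/2-2n\Lambda$.*

*(c) $|Z_t-qQ_t|\le\frac34qQ_t+qKT\omega_k^2+2\beta\Lambda$.*

*Proof.* Part (a) is trivial for $s=0$. For a fixed label, option and cell, the successive values of $y_t-\pi_a(x_t)$ are martingale differences with conditional range $1$. By the Azuma–Hoeffding inequality, (a) fails at a given $s\ge1$ with probability at most $2e^{-2s\Lambda/(s+1)}\le2e^{-\Lambda}$. There are at most $2\Lambda^2T^3$ choices of label, option, cell and $s$.

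For (b) and (c), fix a label and a time $t$. For the $j$th period that meets the stage, let $\mathcal S_j$ be generated by the history before its first slot in the stage, its labels, and the feedback in its learning slots.

By Assumption 2, this earlier history fixes the contexts of the period. The learning slots use no data from probes. Therefore $\mathcal S_j$ determines the groups and all $\hat\pi$, $z$ and $e$ in the period. Given $\mathcal S_j$, the targets and the feedback noise in the other slots remain independent, with their original laws. So Lemma 1 applies to sums of contributions of groups.

For (b), let $X_v\in[0,n]$ be the contribution of group $v$ to $Y_t$. Then $\sum_v\mathrm E_vX_v=qN_t$ and $\mathrm E_vX_v^2\le n\mathrm E_vX_v$. Apply Lemma 1 to $-X_v$ with the constant $2n$.

For (c), let $X_v\in[-n,n]$ be the contribution of $v$ to $Z_t$. Condition also on the target being $a$. The probes of $v$ up to $t$ are then fixed slots $t_1<\dots<t_m$ with $m\le n$. For $u\ge2$ put

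$$e_u=e_{t_u,a},\qquad \eta_u=y_{t_u}-\pi_a(x_{t_u}),\qquad w_u=\bar y_{t_u}-\hat\pi_{t_u,a}.$$

Then $X_v=\sum_{u\ge2}(\eta_u+e_u)w_u$. All these contexts lie in one cell of $\mathcal P_k$, so

$$|w_u|\le1,\qquad|\mathrm Ew_u-e_u|\le\omega_k,\qquad \operatorname{Var}w_u\le\frac1{4(u-1)}.$$

The terms $\eta_uw_u$ are martingale differences. Hence

$$\Big|\mathrm EX_v-\sum_{u\ge2}e_u^2\Big|\le\sum_{u\ge2}|e_u|\omega_k\le\frac12\sum_{u\ge2}(e_u^2+\omega_k^2).$$

Using $\mathrm E\eta_u^2\le1/4$ and the Cauchy–Schwarz inequality,

$$\mathrm EX_v^2\le\frac12\sum_{u\ge2}\mathrm Ew_u^2+2n\sum_{u\ge2}e_u^2\le\sum_{u\ge2}(3ne_u^2+\omega_k^2)+\Lambda .$$

Each target has probability $q$, and there are at most $KT$ pairs. Summing over targets and groups gives

$$\Big|\sum_v\mathrm E_vX_v-qQ_t\Big|\le\frac q2(Q_t+KT\omega_k^2),\qquad \sum_v\mathrm E_vX_v^2\le q(3nQ_t+KT\omega_k^2+KG_k\Lambda).$$

Apply Lemma 1 to $X_v$ and $-X_v$ with $\beta$ from (5). Since $\beta\ge12n$ and $\beta^2\ge qKG_k$, we obtain (c).

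The total failure probability is at most $(4\Lambda^2T^3+3\Lambda^2T)e^{-\Lambda}\le C/T$. ∎

By (3), a $\Delta$-eligible pair has $\Lambda/(s_{t,a}+1)\le\epsilon\Delta$. On $\mathcal E$ it therefore satisfies

$$|e_{t,a}|\le\omega_\ell+\sqrt{\epsilon\Delta}. \tag{7}$$

**Lemma 3.** *If $\omega_\ell\le\epsilon$, no alarm occurs on $\mathcal E$.*

*Proof.* Consider a probe of $a$ with label $(\Delta,k)$. Let $I$ be the interval spanned by $\pi_a$ on the current cell of $\mathcal P_\ell$. Its length is at most $\epsilon\le\sqrt{\epsilon\Delta}$. By Lemma 2(a), $\hat\pi_{t,a}$ is within $\sqrt{\epsilon\Delta}$ of $I$. Since $\mathcal P_k$ refines $\mathcal P_\ell$, the mean $\tilde y_t$ is within $\sqrt{\Lambda/(s'+1)}$ of $I$. So (4) does not hold.

By (7), $Q_t\le4KT\epsilon\Delta$, that is, $qQ_t\le4KT\epsilon^2$. Also $q\omega_k^2\le\epsilon^2$. Lemma 2(c) gives $Z_t\le8KT\epsilon^2+2\beta\Lambda$, so (5) does not hold. ∎

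The next lemma bounds the number of bad pairs that can accumulate before an alarm. Each test gives one bound.

**Lemma 4.** *Let $(\Delta,k)$ be a label with $\omega_k\le\Delta/8$ and $\epsilon\le\Delta/256$. On $\mathcal E$,*

$$\Delta N_\tau\le C\Lambda\,\frac{K2^k+n}{\epsilon}, \tag{8}$$

$$\Delta N_\tau\le C\Lambda\left(KG_k\Delta+KT\epsilon+\frac{KT\omega_k^2}{\Delta}+\frac n\epsilon+\sqrt{\frac{KG_k}{\epsilon\Delta}}\right). \tag{9}$$

*Proof.* A probe at a slot $t<\tau$ passes the mean test. By Lemma 2(a),

$$|e_{t,a}|\le\omega_k+2\sqrt{\epsilon\Delta}+2\sqrt{\Lambda/(s'+1)}\le\Delta/4+2\sqrt{\Lambda/(s'+1)}.$$

If the pair is $\Delta$-bad, this forces $s'+1<64\Lambda/\Delta^2$. Each value of $s'$ occurs at most once per option and cell. Hence $Y_\tau\le64K2^k\Lambda/\Delta^2+1$. Lemma 2(b), with $q=\epsilon/\Delta$ and $\Delta\le1$, gives (8).

The sum $Z$ changes by at most $1$ per slot, so $Z_\tau\le8KT\epsilon^2+2\beta\Lambda+1$. Lemma 2(c) gives

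$$qQ_\tau/4\le8KT\epsilon^2+qKT\omega_k^2+5\beta\Lambda .$$

By (6), $\Delta N_\tau\le KG_k\Delta+4qQ_\tau/\epsilon$. Substituting $q$ and $\beta$ gives (9). ∎

**Lemma 5.** *Let $W_\Delta$ be the number of slots $t\le\tau$, with any label, that belong to a $\Delta$-bad pair. For every $\Delta_0>0$, the expected regret of the stage is at most*

$$C\Lambda^4KT\epsilon+2T\Delta_0+2\sum_\Delta\Delta\,\mathrm EW_\Delta ,$$

*where the sum is over the powers of two in $[\Delta_0,1]$.*

*Proof.* Let $V_t\in[0,1]$ be the largest $|e_{t,a}|$ among the options with $|e_{t,a}|\ge z_{t,a}$, or $0$ if there are none. Then $|e_{t,a}|\le z_{t,a}+V_t$ for all $a$. Since $\mu_a(x_t)=U_t-z_{t,a}+e_{t,a}$, the option $a_t$ that is shown satisfies

$$\mu^*(x_t)-\mu_{a_t}(x_t)\le2z_{t,a_t}+2V_t .$$

If $V_t\in(\Delta/2,\Delta]$, then $t$ belongs to a $\Delta$-bad pair. Hence $\sum_{t\le\tau}V_t\le T\Delta_0+\sum_\Delta\Delta W_\Delta$.

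It remains to sum $z_{t,a_t}$. A slot with label $(\Delta,k)$ is a probe with probability at most $K\epsilon/\Delta$, and then $z_{t,a_t}\le\Delta$. So probes contribute at most $KT\epsilon$ in expectation.

In every other slot the leader is shown. By (3), the sum of the leader's $z$ over the learning slots is at most

$$K2^\ell\,\frac\Lambda\epsilon\sum_{s=1}^T\frac1s\le\Lambda^2KT\epsilon .$$

The leader's $z$ is fixed before the label is drawn, and *learn* has probability at least $\Lambda^{-2}$. Its expected sum over all slots is therefore at most $\Lambda^4KT\epsilon$. ∎

### C. Completing the proof

Put $B=T^b$ and $\rho=T^{\theta-1}\le1$, where $\theta=\theta(\gamma,b,\delta)$. From (2) and $b\ge2/3$,

$$\rho\ge B/T\ge T^{-1/3},\qquad \rho^{-(r+2)}\le T,\qquad 1/\rho\le n\le2B\rho,\qquad nB\rho^3\ge1. \tag{10}$$

Since $\rho\ge T^{-\kappa}$, at least one of the following holds:

$$\text{(I)}\quad\rho^{-(r+1)}\le B;\qquad\qquad\text{(II)}\quad\rho^{-r}\le D\ \text{ and }\ \rho^{-(r+3)}\le BD .$$

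*The last stage.* Let $\ell^*$ be the first $\ell\in[\ell_0,J]$ with $\omega_\ell\le\epsilon_\ell$, or $J$ if there is none. Stage $J$ has no probes. By Lemmas 2 and 3, the algorithm passes stage $\ell^*$ with probability at most $C/T$. Later stages thus contribute at most $C$ to the regret.

We have $B/T\le\epsilon_{\ell_0}\le\sqrt2B/T$. For $\ell_0\le\ell<\ell^*$ we have $\epsilon_\ell<\omega_\ell=\bar L(T\epsilon_\ell^2)^{-1/r}$. This gives $\epsilon_\ell^{r+2}<\bar L^r/T\le(\bar L\rho)^{r+2}$. Since $\epsilon_{\ell+1}=\sqrt2\epsilon_\ell$, every stage $\ell\le\ell^*$ satisfies

$$B/T\le\epsilon\le\sqrt2\,\bar L\rho . \tag{11}$$

*One scale in one stage.* Fix such a stage, put $\Delta_0=512\bar L^2K\rho$, and take a power of two $\Delta\in[\Delta_0,1]$. By (11), $\Delta\ge K\epsilon$ and $\Delta\ge256\epsilon$. Choose the integer $k\ge0$ with

$$(\Delta\rho)^{-r/2}\le2^k<2(\Delta\rho)^{-r/2}.$$

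Since $(\Delta\rho)^{-r/2}\le\rho^{-r}\le T$, we have $k\le J$ and $2^k\le2\rho^{-r}$. Moreover $\omega_k^2\le\bar L^2\Delta\rho$, so $\omega_k\le\Delta/8$.

If $k\le\ell$, then $\omega_\ell\le\Delta/8$, and (7) shows that $W_\Delta=0$ on $\mathcal E$. In this case $\mathrm EW_\Delta\le C$.

If $k>\ell$, then $(\Delta,k)$ is a label to which Lemma 4 applies. We claim that on $\mathcal E$,

$$\Delta N_\tau\le C\Lambda\bar L^2KT\rho. \tag{12}$$

By (10) and (11), $n/\epsilon\le2T\rho$. In case (I) we also have $2^k/\epsilon\le2\rho^{-r}T/B\le2T\rho$, so (8) gives (12).

Suppose (I) fails. Then (II) holds, and $D\ge\rho^{-(r+3)}/B>\rho^{-2}$. The function $\Delta\mapsto(\Delta\rho)^{-r/2}\Delta/\rho$ is monotone on $[\rho,1]$. Its values at the endpoints are $\rho^{-r}$ and $\sqrt{\rho^{-r}\rho^{-2}}$, and both are at most $D$. Therefore

$$G_k\Delta\le\frac{4T}{D}(\Delta\rho)^{-r/2}\Delta+\frac Tn\le5T\rho .$$

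Next, by (10), (11) and (II),

$$\frac{G_k}{\epsilon\Delta}\le\frac{T}{B\rho}\left(\frac{4\rho^{-r}T}{D}+\frac Tn\right)=T^2\rho^2\left(\frac{4\rho^{-(r+3)}}{BD}+\frac1{nB\rho^3}\right)\le5T^2\rho^2 .$$

Finally, $\epsilon\le\sqrt2\bar L\rho$ and $\omega_k^2/\Delta\le\bar L^2\rho$. Substituting these bounds in (9) proves (12).

Both $t\le\tau$ and the existence of a $\Delta$-bad pair at $t$ are decided before the label of $t$ is drawn. The label $(\Delta,k)$ has probability at least $\Lambda^{-2}$. The number of such slots that receive it is at most $\min\{N_\tau,T\}$. Hence

$$\Delta\,\mathrm EW_\Delta\le\Lambda^2\big(\mathrm E[\Delta N_\tau\mathbf 1_{\mathcal E}]+T\,\mathrm P(\mathcal E^c)\big)\le C\Lambda^3\bar L^2KT\rho .$$

*Summation.* There are at most $\Lambda$ scales. By Lemma 5, each stage $\ell\le\ell^*$ has expected regret at most $C\Lambda^4\bar L^2KT\rho$. There are at most $\Lambda$ stages and $T\rho=T^\theta$, which proves the first bound.

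Constant scores satisfy the bound $\omega_k$ with $\bar L=1$ and $r=1$. For these values (2) equals $b$, which proves the second bound. ∎

## Appendix C. Proof of Corollaries 1 and 2

We have $r\alpha=1-2\alpha$, $(r+1)\alpha=1-\alpha$ and $(r+3)\alpha=1+\alpha$. So $\kappa\ge\alpha$ holds exactly when

$$b\ge1-\alpha\qquad\text{or}\qquad\delta\ge\max\{1-2\alpha,\ 1+\alpha-b\}. \tag{13}$$

Together with Theorem 1 and $\alpha\le1/3$, this proves Corollary 1.

For Corollary 2, let $\alpha_1<\alpha_2$ correspond to $\gamma_1<\gamma_2$. The stated condition is $\delta\ge\max\{1-2\alpha_1,2\alpha_2\}$. If it holds, take $b=1-\alpha_2$. Case 2 of Corollary 1 then applies throughout $[\gamma_1,\gamma_2]$, and Theorem 2 shows that the exponent is not smaller than $1-\alpha$.

Conversely, suppose that $\vartheta=1-\alpha$ on $[\gamma_1,\gamma_2]$. The number $b$ of Theorem 2 is at most $1-\alpha_2$, and $\kappa\ge\alpha$ on this range. For $\gamma<\gamma_2$ the first alternative in (13) fails, so $\delta\ge\max\{1-2\alpha,\alpha+\alpha_2\}$. Take $\gamma=\gamma_1$, and then let $\gamma\uparrow\gamma_2$. ∎

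## Appendix D. Proof of Theorem 2

### A. The relevance scores and the arrivals

Fix $\gamma$ and $\lambda\in(0,1/r)$. Put

$$\Delta=T^{-\lambda},\qquad g=\big\lfloor(L/(16\Delta))^{1/\gamma}\big\rfloor,\qquad S=g^d=\Theta(T^{\lambda r}).$$

Take $T$ large enough that $\Delta\le1/12$ and $1\le S\le T$. For $\sigma=\pm1$ and $w\in[0,1]^d$ define

$$f_\sigma(w)=\min\Big\{1,\ 4\min_j\min(w_j,1-w_j)\Big\}\cdot(\sigma+2-4w_1).$$

This function vanishes on the boundary, is bounded by $3$ in absolute value, and is $16$-Lipschitz. For $u\in[-1,1]$, its value at $w(u)=(\frac12+\frac u4,\frac12,\dots,\frac12)$ is $\sigma-u$.

Split $[0,1]^d$ into $S$ equal cubes. For $\xi\in\{\pm1\}^S$, let $F_\xi$ be the rescaled copy of $f_{\xi_p}$ on each cube $p$. Then

$$|F_\xi(x)-F_\xi(x')|\le\min\{6,\ 16g\|x-x'\|\}\le16g^\gamma\|x-x'\|^\gamma .$$

Give content 1 the constant score $\frac12+\frac\Delta2$, and give all contents other than 1 and 2 the score $0$. For content 2, let

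$$\pi_2=\tfrac12\ \text{ in the null instance},\qquad \pi_2=\tfrac12+\Delta F_\xi\ \text{ in instance }\xi .$$

All these instances satisfy Assumption 1. The users of the other CAs have context $0$, where the instances agree.

The users of CA $i$ visit the cubes in a fixed cyclic order $p_1,p_2,\dots$. User $t$ is placed at the local coordinate $w(u_t)$ of cube $p_t$, where $u_t\in[-1,1]$ is a function of past observations specified below. In instance $\xi$,

$$\pi_2(x_t)=\tfrac12+\Delta(\xi_{p_t}-u_t).$$

Define numbers $m_p(t)$ from the observations, with $m_p(t)=0$ for $t\le0$. The value changes only when $p=p_t$ and user $t$ of CA $i$ is shown content 2. In that case put $m=m_p(t-1)$ and $\bar\pi_t=\frac12+\Delta(m-u_t)$, and set

$$m_p(t)=m+\Delta(1-m^2)\left(\frac{y_t}{\bar\pi_t}-\frac{1-y_t}{1-\bar\pi_t}\right).$$

This is Bayes' rule for the mean of a sign. So $m_p(t)\in[-1,1]$ and $\bar\pi_t\in[\frac13,\frac23]$, and each increment is at most $3\Delta$ in absolute value.

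Let $\bar{\mathrm P}$ be the law of the run when $\xi$ is uniformly random. Condition on the algorithm's randomness and on the observations of all CAs through slot $t$. The likelihood of $\xi$ factorizes over the cubes, so $m_p(t)$ is the posterior mean of $\xi_p$. In particular it is a martingale under $\bar{\mathrm P}$.

Suppose that CA $i$'s users are shown content 2 at most $N$ times. Orthogonality of martingale increments gives $\sum_p\bar{\mathrm E}\,m_p(T)^2\le9\Delta^2N$. Each cube is visited at most $2T/S$ times, and $\bar{\mathrm E}\,m_p(t)^2$ is nondecreasing in $t$. So for every $j\ge1$,

$$\frac1T\sum_{t=1}^T\bar{\mathrm E}\,m_{p_t}(t-j)^2\le\frac{18\Delta^2N}{S}. \tag{14}$$

### B. The bound $\vartheta(\gamma)\ge1-\alpha$

This step is the classical argument, included for completeness. Take $\lambda\in(\alpha,1/r)$ and $u_t=0$. Content 2 loses at least $\Delta/2$ when $\xi_{p_t}=-1$, and every other content loses at least $\Delta/2$ when $\xi_{p_t}=1$. The conditional expected loss in slot $t$ is therefore at least $\frac\Delta4(1-|m_{p_t}(t-1)|)$.

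With $N=T$, the right side of (14) tends to $0$. So the regret averaged over $\xi$ is at least $(\frac14-o(1))T\Delta$. Letting $\lambda\downarrow\alpha$ gives $\vartheta(\gamma)\ge1-\alpha$. Since also $R_i(T)\le T$, we get $b\in[\frac{d+1}{d+2},1]$.

### C. The bound $\vartheta(\gamma)\ge1-\kappa$

We already have $\vartheta(\gamma)\ge\max\{b,1-\alpha\}$, so assume $\kappa<\min\{1-b,\alpha\}$. Take $\lambda$ strictly between these two numbers. By the definition of $\kappa$, there is $b'>b$ such that

$$b'+\lambda<1,\qquad\lambda(r+1)>b',\qquad\text{and either }\ \lambda r>\delta\ \text{ or }\ \lambda(r+3)>b'+\delta. \tag{15}$$

In every instance, including the null, use the arrival rule

$$u_t=m_{p_t}(t-D).$$

It satisfies Assumption 2. Put $N=\lceil T^{b'+\lambda}\rceil=o(T)$. Let $A$ be the event that CA $i$'s users are shown content 2 at least $N$ times. Modify the algorithm so that it shows them content 1 after the $N$th time. This changes neither the event $A$ nor the run on $A^c$. From now on, $\bar{\mathrm P}$ and the null law $\mathrm P_0$ refer to the modified algorithm.

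*Under the null, $A$ is unlikely.* Constant scores satisfy Assumption 1 for every exponent. By the definition of $b$, the original algorithm has regret $o(T^{b'})$ on the null instance. Each use of content 2 costs $\Delta/2$ there. Hence $\mathrm P_0(A)=o(T^{b'})/(N\Delta)=o(1)$.

*The two laws of the observations are close.* Given the past, they differ only in the feedback of CA $i$'s users on content 2. That feedback has mean $\bar\pi_t$ under $\bar{\mathrm P}$ and mean $\frac12$ under $\mathrm P_0$. The divergence of a Bernoulli law with mean $\frac12+x$ from a fair coin is at most $4x^2$. By the chain rule, the laws of the observations satisfy

$$\mathrm{KL}(\bar{\mathrm P}\,\|\,\mathrm P_0)\le4\Delta^2\sum_{t=1}^T\bar{\mathrm E}\big(m_{p_t}(t-1)-m_{p_t}(t-D)\big)^2 .$$

Expand each term into squared martingale increments. An increment at slot $s$ appears in term $t$ only if $t-s$ is a positive multiple of $S$ smaller than $D$. At most $N$ increments are nonzero, so

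$$\mathrm{KL}(\bar{\mathrm P}\,\|\,\mathrm P_0)\le36\,\Delta^4N\left\lfloor\frac{D-1}{S}\right\rfloor .$$

If $\lambda r>\delta$, this is $0$ for large $T$. Otherwise it is $O(T^{b'+\delta-\lambda(r+3)})=o(1)$ by (15). Pinsker's inequality now gives $\bar{\mathrm P}(A)=o(1)$.

*Content 2 is often the best.* Let $H$ be the number of slots with $\xi_{p_t}=1$ and $u_t\le\frac14$. By Markov's inequality, (14) and (15),

$$\bar{\mathrm E}H\ge\frac T2-16\sum_{t=1}^T\bar{\mathrm E}u_t^2\ge\frac T2-\frac{288\,T\Delta^2N}{S}=\Big(\frac12-o(1)\Big)T .$$

In each of these slots, every content other than 2 loses at least $\Delta/4$. Losses are never negative. On $A^c$ the two algorithms agree and use content 2 fewer than $N$ times. So the regret of the original algorithm, averaged over $\xi$, is at least

$$\frac\Delta4\Big(\bar{\mathrm E}H-N-T\,\bar{\mathrm P}(A)\Big)\ge\Big(\frac18-o(1)\Big)T^{1-\lambda}.$$

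Some instance $\xi$ has at least this regret. Letting $\lambda\downarrow\kappa$ completes the proof. ∎
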